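\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tth}{\widetilde\theta}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Efficiency Gain from Empirical Likelihood in Two-Phase, Outcome-Dependent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-phase outcome-dependent sampling, conditional maximum likelihood (CML) ignores the subjects who are not selected for Phase 2. Che, Han and Lawless recovered information from these subjects by empirical likelihood. They showed that two formulations of their estimator have the same normal limit, which improves on CML when the Phase 1 parameter is known. We give a short, self-contained proof. It rests on one deterministic inequality, which places the log empirical likelihood ratio between two multiples of a regression sum of squares. Consistency, the root-$n$ rate and the limit law then follow in a single argument, for both formulations, for a known or estimated Phase 1 parameter, and with or without zero selection probabilities. The proof needs no Lagrange multiplier equation and no first-order condition for the estimator.
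\end{abstract}

\section{Introduction}

When a covariate is too costly to measure on a whole cohort, it is often measured on a subsample chosen in the light of the outcomes. Such a design is called two-phase outcome-dependent sampling. A valid analysis must correct for the selection, and an efficient one must also use the subjects who were left out.

Write $Y$ for the outcome, $X$ for the cheap covariates and $Z$ for the costly ones. The target is the true value $\beta_0$ in a model $f(Y|X,Z;\beta)$. Phase 1 records $(Y,X)$, and Phase 2 records $Z$ when $R=1$, where $P(R=1|Y,X,Z)=\pi(Y,X)$. We observe $n$ independent copies of $(Y,X,R,RZ)$, and label the selected subjects $1,\ldots,m$. The conditional maximum likelihood (CML) estimator maximizes the product over these subjects of
\begin{equation}\label{fc}
f_c(Y|X,Z;\beta)=\frac{\pi(Y,X)f(Y|X,Z;\beta)}{\int\pi(y,X)f(y|X,Z;\beta)\,dy}.
\end{equation}
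Che, Han and Lawless \cite{CHL} add the Phase 1 information as an empirical likelihood (EL) constraint, and their main result gives the limit laws of the resulting estimators. For a known constraint, the variance has the form found by Imbens and Lancaster \cite{IL} and Qin \cite{Qin}.

Such limit laws have been proved in two ways. The usual one introduces a Lagrange multiplier, shows that it exists and is small, linearizes the joint equations for the multiplier and the parameter, and inverts a partitioned matrix (e.g., \cite{QL,Qin,NS,CCMC,HL}). The Appendix of \cite{CHL} carries out the last two steps three times. It takes consistency and the order of the multiplier from general theory, and a fourth estimator is handled by quoting \cite{QL}. The other way expands the profile likelihood near $\beta_0$ \cite{HMV,PS18}. The algebra is lighter, but the expansion is again obtained by bounding the multiplier, and a further argument must place the estimator in the region where the expansion holds.

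We also expand the profile likelihood, but we replace the supporting theory by one inequality. Regress the constant $1$ on the constraint vectors. Let $Q$ be the sum of squares of the fitted values, and $\epsilon$ their largest absolute value. Then $L$, which is $-2$ times the log EL ratio, satisfies
\begin{equation}\label{key}
\frac{Q}{1+\epsilon}\le L\le\frac{Q}{1-\epsilon}.
\end{equation}
The upper bound holds when $\epsilon<1$, and the lower bound holds for every data set. Each has a proof of a few lines. Far from $\beta_0$ the lower bound serves to locate the estimator. Near $\beta_0$ the two bounds meet, and it remains only to complete a square. The ingredients of \eqref{key} are classical, and their sources are given in Section 4.

Section 2 states the result for positive selection probabilities, and Section 3 allows some of them to be zero. Section 4 compares the argument with the closest earlier work. The proofs are in the Appendix.

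\section{The Result Under Positive Selection Probabilities}

Suppose that $\pi>0$. Let $h(Y,X;\theta)$ be the score of a working model for $f(Y|X)$, which may be misspecified. Let $\hth$ solve $\sum_{i=1}^nh_i(\theta)=0$, with probability limit $\theta^*$ satisfying $E\{h(\theta^*)\}=0$. The constraint function of \cite{CHL} can be written as
\[
u(X,Z;\beta,\theta)=\frac{\int h(y,X;\theta)f(y|X,Z;\beta)\,dy}{\int\pi(y,X)f(y|X,Z;\beta)\,dy}.
\]
At $\beta_0$ this is $E\{h(\theta)|X,Z\}/E(R|X,Z)$, so
\begin{equation}\label{unb}
E\{Ru(\beta_0,\theta)\}=E\{h(\theta)\}.
\end{equation}
Put $s(\beta)=\partial\log f_c/\partial\beta$. In expectations and sample sums, omitted parameters are set to $(\beta_0,\theta^*)$. For example, \eqref{unb} gives $E(Ru)=0$.

\subsection{Known selection probability}

Let $\tth$ be either $\theta^*$ or $\hth$. The two formulations in \cite{CHL} maximize, over $\beta$ and over weights $p_i>0$ with $\sum_{i=1}^mp_i=1$ and $\sum_{i=1}^mp_ig_i(\beta,\tth)=0$, the respective products
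\begin{align}
&\prod_{i=1}^mf_c(Y_i|X_i,Z_i;\beta)\,p_i, &&\text{with } g=Ru,\label{E1}\\
&\prod_{i=1}^mp_i, &&\text{with } g=(Rs^T,Ru^T)^T.\label{E2}
\end{align}
This gives the four estimators $\hb_{\pi\theta^*\text{-}1}$, $\hb_{\pi\theta^*\text{-}2}$, $\hb_{\pi\hth\text{-}1}$ and $\hb_{\pi\hth\text{-}2}$. Define
\begin{gather*}
S=E(Rss^T),\quad \Omega=E(Ruu^T),\quad J=E(R\,\partial u^T/\partial\beta),\quad M=S+J\Omega^{-1}J^T,\\
U=E(Rhs^T),\quad V=E(Rhu^T),\quad W=E(hh^T).
\end{gather*}
Apart from the abbreviation $M$, these are the matrices of \cite{CHL}, transposed where the products below require it.

Regularity conditions are left implicit in \cite{CHL}, and we use the customary ones. Call a function \emph{dominated} on a compact parameter set if it is almost surely continuous there and the supremum of its norm is integrable.
\begin{itemize}
\item[(C1)] The parameter $\beta$ ranges over a compact set $\mathcal B$ with $\beta_0$ in its interior. For some compact neighborhood $\mathcal N$ of $\theta^*$, both $g$ and $\|g\|^2$ are dominated on $\mathcal B\times\mathcal N$. The first derivatives of $Rs$ and $Ru$ exist and are dominated near $(\beta_0,\theta^*)$.
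\item[(C2)] The matrices $S$ and $\Omega$ are finite and nonsingular. The score identities $E(s|X,Z,R=1)=0$ and $E(R\,\partial s/\partial\beta^T)=-S$ hold.
\item[(C3)] For \eqref{E1}, the function $\ell(\beta)=R\log\{f_c(\beta)/f_c(\beta_0)\}$ is dominated on $\mathcal B$, and $E\{\ell(\beta)\}<0$ for $\beta\ne\beta_0$. For \eqref{E2}, $E\{g(\beta,\theta^*)\}\ne0$ for $\beta\ne\beta_0$.
\item[(C4)] If $\tth=\hth$, then $W$ is finite, $\partial h/\partial\theta^T$ is dominated near $\theta^*$, and $D=E(\partial h/\partial\theta^T)$ is nonsingular.
\end{itemize}
Condition (C3) is global identification. If $\mathcal B$ is a small enough ball about $\beta_0$, it follows from (C1) and (C2) by Taylor's theorem, so local maximizers are covered without it.

The main theorem of \cite{CHL}, in asymptotically linear form, is as follows. \emph{Under (C1)--(C4), the maxima in \eqref{E1} and \eqref{E2} are attained with probability tending to one, and any measurable maximizer satisfies}
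\begin{equation}\label{main}
\sqrt n(\hb-\beta_0)=n^{-1/2}\sum_{i=1}^n\psi_i+o_p(1),\qquad
\psi=M^{-1}\{Rs-J\Omega^{-1}(Ru-Kh)\},
\end{equation}
\emph{where $K=0$ if $\tth=\theta^*$ and $K=I$ if $\tth=\hth$. Hence the estimators from the two formulations differ by $o_p(n^{-1/2})$, and $\sqrt n(\hb-\beta_0)\xrightarrow{d}N(0,\Sigma(K))$ with}
\begin{equation}\label{var}
\begin{split}
\Sigma(K)=M^{-1}\big\{&S+J\Omega^{-1}KU+U^TK^T\Omega^{-1}J^T\\
&+J\Omega^{-1}(\Omega-KV-V^TK^T+KWK^T)\Omega^{-1}J^T\big\}M^{-1}.
\end{split}
\end{equation}
Here $\Sigma(I)$ is the matrix $\Sigma_{\pi\hth}$ of \cite{CHL}, and
\[
\Sigma(0)=\Sigma_{\pi\theta^*}=(S+J\Omega^{-1}J^T)^{-1}\le S^{-1}
\]
in the positive semidefinite order. Since $S^{-1}$ is the asymptotic variance of CML, this is the efficiency gain. The proof is in Sections \ref{A1}--\ref{A3}.

\subsection{Modeled selection probability}\label{joint}

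Three further estimators in \cite{CHL} use a correct model $\pi(Y,X;\alpha)$. Their theory is quoted there from \cite{QL}, and we include them because the same proof applies. Let $s_\alpha$ be the Bernoulli score for $\alpha$, and put $s_{c,\alpha}=\partial\log f_c/\partial\alpha$ and $\phi=s_\alpha-Rs_{c,\alpha}$. Estimators 3, 4 and 5 maximize the EL of all $n$ subjects over $\eta=(\beta,\alpha,\theta)$, with $g$ obtained by stacking, respectively,
\[
(Rs,\,Ru,\,s_\alpha,\,h),\qquad (Rs,\,Ru,\,Rs_{c,\alpha},\,s_\alpha,\,h),\qquad (Rs,\,Ru,\,\phi,\,h).
\]
Suppose that $g$ and $\|g\|^2$ are dominated on a compact parameter set, and that the true value $\eta_0$ is an interior point and the only zero of $E\{g(\eta)\}$. Suppose also that $\partial g/\partial\eta^T$ is dominated near $\eta_0$, that $\Gamma=E(gg^T)$ is nonsingular, and that $G=E(\partial g/\partial\eta^T)$ has full column rank. Then
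\begin{equation}\label{ql}
\sqrt n(\widehat\eta-\eta_0)\xrightarrow{d}N\big(0,(G^T\Gamma^{-1}G)^{-1}\big).
\end{equation}
Let $\Sigma_j$ be the block of this variance for $\beta$ under estimator $j$. If the conditions of Section 2.1 also hold, and derivatives in $\alpha$ may be taken under the integral sign, then
\begin{equation}\label{order}
\Sigma_4\le\Sigma_3\le\Sigma_{\pi\hth},\qquad \Sigma_3\le S^{-1},\qquad \Sigma_4\le\Sigma_5\le S^{-1}.
\end{equation}
Each comparison needs the conditions only for the estimators that it involves. Both statements are proved in Section \ref{A4}.

\section{The Result With Zero Selection Probabilities}

Now let $\pi(Y,X)$ be positive for $Y$ in a set $\mathcal D$ and zero otherwise. Then \eqref{fc} is the density called $f_{cc}$ in \cite{CHL}. As in that paper, assume that the working model $f(Y|X;\theta)$ is correct, with true value $\theta^*$ and the usual information identity $D=-W$. The function $u$ is replaced by
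\[
v(X,Z;\beta,\theta)=\frac{\int_{\mathcal D}\{h(y,X;\theta)-h^*(X;\theta)\}f(y|X,Z;\beta)\,dy}{\int\pi(y,X)f(y|X,Z;\beta)\,dy},
\]
where $h^*(X;\theta)$ is the mean of $h(Y,X;\theta)$ given $X$ and $Y\in\mathcal D$, computed under $f(Y|X;\theta)$. The reasoning for \eqref{unb} gives
\begin{equation}\label{unbv}
E(Rv)=E\{I(Y\in\mathcal D)(h-h^*)\}=0.
\end{equation}

\emph{With $v$ in place of $u$ in all definitions and conditions, \eqref{main} and \eqref{var} remain true. Here $K=0$ if $\tth=\theta^*$, while for $\tth=\hth$}
\begin{equation}\label{Kzero}
K=\widetilde HW^{-1},\qquad \widetilde H=-E(R\,\partial v/\partial\theta^T).
\end{equation}
These two choices give the variances $\widetilde\Sigma_{\pi\theta_0}$ and $\widetilde\Sigma_{\pi\hth}$ in Section 3 of \cite{CHL}. The definition of $\widetilde H$ there omits the minus sign, although the corresponding matrix in its Appendix has it. The sign is needed: when $\mathcal D$ is the whole range of $Y$, we have $v=u$, and \eqref{Kzero} must reduce to $K=I$. Section \ref{joint} also carries over, with $s_\alpha=0$ for $Y\notin\mathcal D$.

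\section{Discussion}

The proof uses no earlier result on EL. It does not have to show that the origin lies in a convex hull, since it writes down feasible weights. It does not solve for a multiplier or bound one, and it does not differentiate the profile likelihood. The estimator is only compared with two points, $\beta_0$ and its own linear approximation. The conclusion therefore also holds for maximizers over a ball of radius $n^{-1/3}$, as in \cite{QL}, and for points within $o_p(1)$ of the maximum log likelihood. Second moments of $g$ are enough, whereas \cite{QL} assumes third moments and \cite{NS} assumes moments of some order above two.

Reading an estimator off a quadratic expansion is a standard device. It is applied to EL by Peng and Schick \cite{PS18}, and to products of parametric and empirical likelihoods by Hjort, McKeague and Van Keilegom \cite{HMV}. The closest earlier inequality known to us is the deterministic bound in Section 5 of \cite{PS13}. That bound assumes a small sample mean and is derived through the multiplier. The lower bound in \eqref{key} has no hypothesis, which is why it also yields consistency and the rate. The closest work in method is by Duchi, Glynn and Namkoong \cite{DGN} and Namkoong \cite{Nam}, who obtain the local quadratic behavior of EL for a mean by working directly with the weights, the latter starting from their least-squares version. A finite-sample lower bound for a scalar mean appears in \cite{GSA}.

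The pieces of \eqref{key} also have precedents. The weights in the upper bound are those of Euclidean likelihood and the generalized method of moments \cite{BB,Owen01}. The lower bound is weak duality at an explicit trial point, an idea that Newey and Smith \cite{NS} use to prove consistency. The logarithmic inequality \eqref{log} is familiar from Karmarkar \cite{Kar}. Bounds of the same shape as \eqref{key} occur for self-concordant functions \cite{Nes,Owen13}, where $\sqrt Q$ is a Newton decrement. Our contribution is to combine these pieces into \eqref{key}, and to show that this one inequality supplies all the EL theory that the theorem needs.

\section{Appendix}

\subsection{Bounds for the empirical likelihood ratio}\label{A1}

For arbitrary vectors $g_1,\ldots,g_m$, let
\[
L=\inf\Big\{-2\sum\log(mp_i):\ p_i>0,\ \sum p_i=1,\ \sum p_ig_i=0\Big\},
\]
with $L=\infty$ if there are no such weights. Let $a_i=b^Tg_i$, where $b$ minimizes $\sum(1-b^Tg_i)^2$, and put $Q=\sum a_i^2$ and $\epsilon=\max|a_i|$. The normal equations, and their inner product with $b$, give
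\begin{equation}\label{normal}
\sum(1-a_i)g_i=0,\qquad \sum a_i=Q.
\end{equation}
If $0<c\le1$ and $1+x\ge c$, then
\begin{equation}\label{log}
x-\log(1+x)=x^2\int_0^1\frac{r\,dr}{1+rx}\le\frac{x^2}{2c}.
\end{equation}

For the lower bound in \eqref{key}, take $c=1/(1+\epsilon)$, so that $1+ca_i\ge c$. For any feasible weights, the positive numbers $mp_i(1+ca_i)$ have mean one, so their product is at most one. Hence
\[
-2\sum\log(mp_i)\ge2\sum\log(1+ca_i)\ge2cQ-cQ=\frac{Q}{1+\epsilon}.
\]
For the upper bound, let $\epsilon<1$. The weights $p_i=(1-a_i)/(m-Q)$ are feasible by \eqref{normal}. Since $m\log(1-Q/m)\le-Q=-\sum a_i$, inequality \eqref{log} with $c=1-\epsilon$ gives
\[
L\le2m\log(1-Q/m)-2\sum\log(1-a_i)\le2\sum\{-a_i-\log(1-a_i)\}\le\frac{Q}{1-\epsilon}.
\]
This proves \eqref{key}.

We use \eqref{key} in two ways. Put $z=n^{-1/2}\sum g_i$ and $\Gamma_n=n^{-1}\sum g_ig_i^T$. First, $\epsilon\le\sqrt Q$ gives $L\ge Q/(1+\sqrt Q)\ge\sqrt Q-1$. By \eqref{normal}, $z=n^{-1/2}\sum a_ig_i$, so the Cauchy--Schwarz inequality yields
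\begin{equation}\label{far}
\|z\|\le(1+L)\sqrt{\tr\Gamma_n}.
\end{equation}
Second, let the $g_i$ be random, with $z=O_p(1)$, $\max\|g_i\|=o_p(\sqrt n)$ and $\Gamma_n\xrightarrow{p}\Gamma$ for a nonsingular $\Gamma$. With probability tending to one, $a_i=n^{-1/2}g_i^T\Gamma_n^{-1}z$ and $Q=z^T\Gamma_n^{-1}z$. Thus $\epsilon=o_p(1)$ and
\begin{equation}\label{near}
L=z^T\Gamma^{-1}z+o_p(1).
\end{equation}

\subsection{Equivalence of the two formulations}\label{A2}

Besides the central limit theorem, we use the uniform law of large numbers \cite[Lemma 2.4]{NM}: if a function is dominated on a compact set, then its expectation is continuous there, and its sample mean converges to the expectation uniformly in probability.

Let $\tth=\theta^*+O_p(n^{-1/2})$ be any random sequence, and put $H=E(R\,\partial u/\partial\theta^T)$. Define $\xi=n^{-1/2}\sum R_is_i$ and $\zeta=n^{-1/2}\sum R_iu_i(\beta_0,\tth)$. Taylor's theorem and the uniform law give
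\begin{equation}\label{zeta}
\zeta=n^{-1/2}\sum R_iu_i+H\sqrt n(\tth-\theta^*)+o_p(1).
\end{equation}
Since $Rs$ and $Ru$ have mean zero, $\xi$ and $\zeta$ are $O_p(1)$. In the same way, for any random $\beta\xrightarrow{p}\beta_0$ and $t=\sqrt n(\beta-\beta_0)$,
\begin{equation}\label{taylor}
\begin{aligned}
n^{-1/2}\sum R_is_i(\beta)&=\xi-\{S+o_p(1)\}t,\\
n^{-1/2}\sum R_iu_i(\beta,\tth)&=\zeta+\{J^T+o_p(1)\}t,\\
-2\sum\ell_i(\beta)&=t^T\{S+o_p(1)\}t-2\xi^Tt.
\end{aligned}
\end{equation}

Form $L(\beta)$, $z(\beta)$ and $\Gamma_n(\beta)$ from the vectors $g_i(\beta,\tth)$, $i\le m$. As $g_i=0$ for $i>m$, the sums in $z$ and $\Gamma_n$ may run to $n$. The estimator minimizes $C=L-2\sum\ell_i$ in case \eqref{E1}, and $C=L$ in case \eqref{E2}. We may assume $\tth\in\mathcal N$. The envelope $F=\sup_{\mathcal B\times\mathcal N}\|g\|$ has $E(F^2)<\infty$, so $nP(F>\delta\sqrt n)\to0$ for each $\delta>0$. Hence $\max\|g_i\|=o_p(\sqrt n)$ and $\tr\Gamma_n=O_p(1)$, uniformly in $\beta$.

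\medskip\noindent\emph{The criterion near $\beta_0$.}
Suppose that $t=O_p(1)$. Then $z(\beta)=O_p(1)$ by \eqref{taylor}, and $\Gamma_n(\beta)\xrightarrow{p}E(gg^T)$. This limit is $\Omega$ in case \eqref{E1}. It is $\mathrm{diag}(S,\Omega)$ in case \eqref{E2}, because $u$ is a function of $(X,Z)$ and $E(s|X,Z,R=1)=0$. By \eqref{near} and \eqref{taylor},
\[
C(\beta)=t^TSt-2\xi^Tt+(\zeta+J^Tt)^T\Omega^{-1}(\zeta+J^Tt)+o_p(1)
\]
in case \eqref{E1}, and the same holds in case \eqref{E2} with $\xi^TS^{-1}\xi$ added. Completing the square gives, in both cases,
\begin{equation}\label{square}
C(\beta)=\kappa+(t-t^\circ)^TM(t-t^\circ)+o_p(1),\qquad t^\circ=M^{-1}(\xi-J\Omega^{-1}\zeta),
\end{equation}
where $\kappa=O_p(1)$ does not depend on $\beta$.

In particular $C(\beta_0)=O_p(1)$, and so a maximizer exists with probability tending to one. Indeed, if zero weights are allowed, the product is continuous on a compact feasible set of pairs $(\beta,p)$. Its maximum is positive when $C(\beta_0)<\infty$, so the maximizing weights are positive.

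\medskip\noindent\emph{The estimator is near $\beta_0$.}
We have $C(\hb)\le C(\beta_0)=O_p(1)$. Using $L\ge0$ in case \eqref{E1}, and \eqref{far} in case \eqref{E2}, we obtain respectively
\begin{equation}\label{bounds}
-2\sum\ell_i(\hb)\le O_p(1),\qquad z(\hb)=O_p(1).
\end{equation}
By the uniform law, at $\beta=\hb$ the function $E\{\ell(\beta)\}$ is at least $-o_p(1)$ in the first case, and $E\{g(\beta,\theta^*)\}$ is $o_p(1)$ in the second. These functions are continuous on the compact set $\mathcal B$, so (C3) gives $\hb\xrightarrow{p}\beta_0$. We may now insert \eqref{taylor} into \eqref{bounds}. With $\hat t=\sqrt n(\hb-\beta_0)$, this gives respectively
\[
\hat t^{\,T}\{S+o_p(1)\}\hat t\le2\xi^T\hat t+O_p(1),\qquad \{S+o_p(1)\}\hat t=O_p(1).
\]
Since $S$ is positive definite, $\hat t=O_p(1)$ in either case.

\medskip\noindent\emph{Comparison.}
The point $\beta^\circ=\beta_0+t^\circ/\sqrt n$ lies in $\mathcal B$ with probability tending to one. Applying \eqref{square} to both sides of $C(\hb)\le C(\beta^\circ)$ gives $(\hat t-t^\circ)^TM(\hat t-t^\circ)\le o_p(1)$. Therefore, for both formulations,
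\begin{equation}\label{lin}
\sqrt n(\hb-\beta_0)=M^{-1}(\xi-J\Omega^{-1}\zeta)+o_p(1).
\end{equation}
Deleting $L$ from case \eqref{E1} gives the expansion $S^{-1}\xi+o_p(1)$ for CML, and hence its variance $S^{-1}$.

\subsection{Asymptotic distribution of $\sqrt n(\hb-\beta_0)$}\label{A3}

If $\tth=\theta^*$, then \eqref{lin} is \eqref{main} with $K=0$. If $\tth=\hth$, the equation defining $\hth$ gives
\[
0=n^{-1/2}\sum h_i+\{D+o_p(1)\}\sqrt n(\hth-\theta^*).
\]
Thus $\hth=\theta^*+O_p(n^{-1/2})$, and \eqref{zeta} turns \eqref{lin} into \eqref{main} with $K=HD^{-1}$. Differentiating \eqref{unb}, as domination permits, shows that $H=D$. So $K=I$.

Apart from this last step and the regularity conditions, we used only that $u$ is a function of $(X,Z)$ with $E(Ru)=0$. By \eqref{unbv}, the same is true of $v$. In that case $H=-\widetilde H$ and $D=-W$, so $K=HD^{-1}$ is \eqref{Kzero}.

Finally, $E(\psi)=0$, and multiplying out $E(\psi\psi^T)$ with $E(Rsu^T)=0$ gives \eqref{var}. The central limit theorem completes the proof of the results in Sections 2.1 and 3.\hfill$\square$

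\subsection{The estimators with a modeled selection probability}\label{A4}

For \eqref{ql}, follow case \eqref{E2} of Section \ref{A2} with $m=n$ and $t=\sqrt n(\eta-\eta_0)$. Expansion \eqref{taylor} becomes $z(\eta)=z(\eta_0)+\{G+o_p(1)\}t$. By \eqref{near}, formula \eqref{square} holds with $M_*=G^T\Gamma^{-1}G$ in place of $M$ and $t^\circ=-M_*^{-1}G^T\Gamma^{-1}z(\eta_0)$. By \eqref{far}, $z(\widehat\eta)=O_p(1)$. This gives consistency, and then $\hat t=O_p(1)$ because $G$ has full column rank. The comparison step gives $\hat t=t^\circ+o_p(1)$, which proves \eqref{ql}.

For \eqref{order}, call a linear combination $Ag$ \emph{admissible} if its expected derivative $AG$ is $-(I,0,0)$. Since $\Gamma\ge GM_*^{-1}G^T$, every admissible combination has variance at least $\Sigma_j$, with equality for $A=-(I,0,0)M_*^{-1}G^T\Gamma^{-1}$. The functions for estimators 3 and 5 are linear combinations of those for estimator 4, so $\Sigma_4\le\Sigma_3$ and $\Sigma_4\le\Sigma_5$.

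Each $g(\beta_0,\alpha,\theta^*)$ has mean zero when selection follows $\pi(Y,X;\alpha)$. Differentiating in $\alpha$ gives
\begin{equation}\label{alpha}
E(\partial g/\partial\alpha^T)=-E(gs_\alpha^T).
\end{equation}
With their coefficient matrices held fixed, both $S^{-1}Rs$ and the function $\psi$ with $K=HD^{-1}$ have expected derivative $-I$ in $\beta$ and $0$ in $\theta$. Subtracting from either its least-squares projection on $s_\alpha$ makes it admissible for estimator 3, by \eqref{alpha}, and does not increase its variance. Hence $\Sigma_3\le S^{-1}$ and $\Sigma_3\le\Sigma_{\pi\hth}$.

For estimator 5 we use the estimating functions of Scott and Wild \cite{SW}. When $R=1$, \eqref{fc} shows that $\phi$ depends only on $(X,Z)$, so $\phi$ is uncorrelated with $Rs$ and $Rs_{c,\alpha}$. Put $B=E(Rss_\alpha^T)$, $\Phi=E(\phi\phi^T)=E(\phi s_\alpha^T)$ and $N=S+B\Phi^{-1}B^T$. By \eqref{alpha} and the symmetry of the second derivatives of $\log f_c$, the expected derivatives of $Rs$ and $\phi$ are $(-S,-B,0)$ and $(B^T,-\Phi,0)$. So $N^{-1}(Rs-B\Phi^{-1}\phi)$ is admissible, and its variance is $N^{-1}$. Hence $\Sigma_5\le N^{-1}\le S^{-1}$.\hfill$\square$

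\begin{thebibliography}{99}

\bibitem{BB} \textsc{Back, K., and Brown, D.~P.} Implied probabilities in GMM estimators. \emph{Econometrica 61} (1993), 971--975.

\bibitem{CCMC} \textsc{Chatterjee, N., Chen, Y.-H., Maas, P., and Carroll, R.~J.} Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. \emph{J. Amer. Statist. Assoc. 111} (2016), 107--117.

\bibitem{CHL} \textsc{Che, M., Han, P., and Lawless, J.~F.} Improving estimation efficiency for two-phase, outcome-dependent sampling studies. \emph{Electron. J. Statist. 17} (2023), 1043--1073. Statements in the text refer to the December 2022 version, arXiv:2212.09817.

\bibitem{DGN} \textsc{Duchi, J.~C., Glynn, P.~W., and Namkoong, H.} Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Math. Oper. Res. 46} (2021), 946--969.

\bibitem{GSA} \textsc{Gupta, P., Sethi, A., and Agrawal, S.} Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055 (2026).

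\bibitem{HL} \textsc{Han, P., and Lawless, J.~F.} Empirical likelihood estimation using auxiliary summary information with different covariate distributions. \emph{Statist. Sinica 29} (2019), 1321--1342.

\bibitem{HMV} \textsc{Hjort, N.~L., McKeague, I.~W., and Van Keilegom, I.} Hybrid combinations of parametric and empirical likelihoods. \emph{Statist. Sinica 28} (2018), 2389--2407. Also arXiv:2602.18651.

\bibitem{IL} \textsc{Imbens, G.~W., and Lancaster, T.} Combining micro and macro data in microeconometric models. \emph{Rev. Econ. Stud. 61} (1994), 655--680.

\bibitem{Kar} \textsc{Karmarkar, N.} A new polynomial-time algorithm for linear programming. \emph{Combinatorica 4} (1984), 373--395.

\bibitem{Nam} \textsc{Namkoong, H.} Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743 (2026).

\bibitem{Nes} \textsc{Nesterov, Y.} \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

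\bibitem{NM} \textsc{Newey, W.~K., and McFadden, D.} Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, vol.~4. Elsevier, 1994, pp.~2111--2245.

\bibitem{NS} \textsc{Newey, W.~K., and Smith, R.~J.} Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica 72} (2004), 219--255.

\bibitem{Owen01} \textsc{Owen, A.~B.} \emph{Empirical Likelihood}. Chapman \& Hall/CRC, 2001.

\bibitem{Owen13} \textsc{Owen, A.~B.} Self-concordance for empirical likelihood. \emph{Canad. J. Statist. 41} (2013), 387--397.

\bibitem{PS13} \textsc{Peng, H., and Schick, A.} Empirical likelihood approach to goodness of fit testing. \emph{Bernoulli 19} (2013), 954--981.

\bibitem{PS18} \textsc{Peng, H., and Schick, A.} Maximum empirical likelihood estimation and related topics. \emph{Electron. J. Statist. 12} (2018), 2962--2994.

\bibitem{Qin} \textsc{Qin, J.} Combining parametric and empirical likelihoods. \emph{Biometrika 87} (2000), 484--490.

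\bibitem{QL} \textsc{Qin, J., and Lawless, J.} Empirical likelihood and general estimating equations. \emph{Ann. Statist. 22} (1994), 300--325.

\bibitem{SW} \textsc{Scott, A.~J., and Wild, C.~J.} Fitting regression models with response-biased samples. \emph{Canad. J. Statist. 39} (2011), 519--536.

\end{thebibliography}
\end{document}
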